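# Conditional Functional Graphs Can Be Learned Without Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract**

A conditional functional graphical model attaches a graph on $p$ random functions to each value $y$ of an external variable. Existing methods reach the graph by estimating how the distribution changes with $y$, and so need this change to be smooth, piecewise constant, or parametric. We show that this step can be omitted. We allow any symmetric log-concave conditional distributions with sparse Lipschitz regressions, and assume no continuity in $y$. Each edge is only required to be absent, or to keep a consistent direction with strength $\rho$, on each of a few regions from a class of VC dimension $v$. From one observation per subject, we locate all edges with error at most $\Delta^{Cs}(v\log n+\log p)/n$. Here $s$ is the sparsity, and $\Delta$ bounds the Fredholm determinants $\det(I+\mathfrak V/\rho)$ of the nodal covariance operators. We prove a lower bound of the same form, up to the factor $\log n$ and the constant in the exponent. It holds for Gaussian functions and for any fixed number of replicates per subject.

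**Keywords:** Fredholm determinant; Graph-valued regression; Incidental parameters; Log-concave distribution; Minimax rate; Subject-level heterogeneity

## 1. Introduction

Functional graphical models describe conditional independence among random curves. A leading application is brain connectivity, where the curves are signals from brain regions and the network may change with a subject's age or cognitive score. Lee et al. (2023) formalized this setting as the conditional functional graphical model. They estimated the conditional covariance operator by kernel regression, and obtained the graph by normalizing, inverting, and thresholding it.

Their aim was to account for differences between subjects. Regression on the external variable does so only if subjects with similar values have similar distributions. Yet two people with the same test score can share a network while differing in signal amplitudes, eigenfunctions, and connection strengths. Averaging then creates false edges.

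To see this, let $X_1=b(y)X_3+\epsilon_1$ and $X_2=b(y)X_3+\epsilon_2$, with $X_3,\epsilon_1,\epsilon_2$ independent standard normal. Suppose $b(y)$ alternates rapidly between 1 and 2. No subject has the edge $(1,2)$, but the averaged covariance gives it partial covariance $1/4$. In this article, we ask whether the conditional graph can be learned when the conditional covariance cannot, and how many subjects this takes.

One line of related work concerns graphs that depend on covariates. The proposals include kernel smoothing (Zhou, Lafferty, and Wasserman 2010; Qiu et al. 2016), partitioning (Liu et al. 2010), linear dependence on the covariates (Zhang and Li 2023; Mapelli et al. 2026), and neural networks (Lin, Zhang, and Michailidis 2025). All of them estimate covariance or regression parameters as functions of $y$. Tran, Abramenko, and Jung (2020) allow unrelated covariance matrices with a common graph, but need known blocks of identically distributed samples, each longer than three times the degree. By contrast, no two of our observations need have similar distributions, and each node is infinite-dimensional.

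A second line concerns identically distributed random functions. Recovery guarantees were obtained by Qiao, Guo, and James (2019), Zhao et al. (2024), and Waghmare, Masak, and Panaretos (2025). Li, Yan, and Zhang (2026) derived polynomial minimax rates for interaction operators in a non-Gaussian family. Lundborg, Shah, and Peters (2022) showed that conditional independence given a Gaussian function is untestable without further restrictions. We find that heterogeneity produces an intermediate regime. The problem is solvable, but the required sample size is superpolynomial in the inverse edge strength.

Our method conditions on the neighboring functions being close to zero. Symmetry makes every subject's regression function vanish there, so the regressions need not be estimated. A related idea is the use of observations with nearly degenerate regressors in random coefficient panel models (Graham and Powell 2012). Gaussian reweighting was used to separate mixtures by Brubaker and Vempala (2008).

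Our theory shows that the graph is then learned at the $1/n$ rate of noiseless classification, up to a logarithm. The graph size may grow exponentially in $n$. No Gaussianity, eigenvalue gap, or common basis is needed. The price is a power of a Fredholm determinant, which reflects how rarely a random function is close to zero. Our lower bound shows that every method pays such a price, even with repeated scans of each subject.

Section 2 states the model, Section 3 introduces the operator we use, and Section 4 gives the estimator. Section 5 contains the upper and lower bounds. The proofs are in the Appendix.

## 2. Model

Let $X=(X_1,\ldots,X_p)$, where each $X_i$ lies in a separable, infinite-dimensional Hilbert space. Put $\mathsf V=\{1,\ldots,p\}$ and $\|X_S\|^2=\sum_{l\in S}\|X_l\|^2$ for $S\subseteq\mathsf V$. Let $Y$ have distribution $P_Y$ on a measurable space $\Omega_Y$, and let $P^y$ be the distribution of $X$ given $Y=y$. Following Lee et al. (2023), define the conditional graph by
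$$
(i,j)\notin \mathsf E^y\iff X_i\perp\!\!\!\perp X_j\mid X_{-(i,j)}\ \text{ under }P^y .
$$
We observe iid pairs $(Y^k,X^k)$, $k=1,\ldots,n$, with complete curves. The error of an estimator on the pair $(i,j)$ is
$$
\operatorname{err}_{ij}=P_Y\{y:\ \widehat{\mathsf E}^y\text{ and }\mathsf E^y\text{ disagree on }(i,j)\}.
$$
Singletons in $\Omega_Y$, and the sets and suprema below, are assumed measurable.

**Assumption 1.** Under each $P^y$, $X$ and $-X$ have the same distribution, and every finite-dimensional continuous linear image of $X$ is log-concave.

Every centered Gaussian distribution satisfies Assumption 1. Next, fix an edge strength $\rho>0$. Let $\mathfrak V_i^y$ be the covariance operator of $X_i$ under $P^y$. For a positive trace-class operator with eigenvalues $\lambda_a$, the Fredholm determinant is $\det(I+t\mathfrak V)=\prod_a(1+t\lambda_a)$.

**Assumption 2.** There are $M\ge\rho$ and $\Delta\ge1$ such that, for all $i$ and $y$,
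$$
\operatorname{tr}\mathfrak V_i^y\le M,\qquad \det(I+\mathfrak V_i^y/\rho)\le\Delta .
$$

The trace bound is the moment condition of Lee et al. (2023). It implies the determinant bound with $\Delta=e^{M/\rho}$. Decay of the eigenvalues gives a smaller $\Delta$.

## 3. Linear Operators

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm.

### 3.1. Partial Covariance Operator and Regular Regions

Let
$$
\Gamma_{ij}^y=\operatorname{cov}(X_i,X_j\mid X_{-(i,j)},Y=y).
$$
This operator vanishes if $(i,j)\notin\mathsf E^y$. It is nonrandom when $P^y$ is Gaussian, and in general depends on $X_{-(i,j)}$. Fix an integer $s\ge1$ and a number $L\ge1$.

**Definition 1.** The pair $(i,j)$ is *regular* on $A\subseteq\Omega_Y$ if the following hold.

(a) There is $S\subseteq\mathsf V\setminus\{i,j\}$ with $|S|\le s$ such that, for every $y\in A$, both $E(X_i\mid X_{-(i,j)},y)$ and $E(X_j\mid X_{-(i,j)},y)$ are $L$-Lipschitz functions of $X_S$.

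(b) Either $(i,j)\notin\mathsf E^y$ for all $y\in A$, or the edge is *coherent* on $A$. Coherence means that there is a closed convex set of Hilbert–Schmidt operators, all of norm $\|\cdot\|\ge\rho$, that contains $\Gamma^y_{ij}$ almost surely for every $y\in A$.

The *label* of $A$ is 0 in the first case of (b), and 1 in the second.

Coherence holds if $\langle f,\Gamma_{ij}^yg\rangle\ge\rho$ on $A$ for some unknown unit vectors $f,g$. For scalar nodes it says that the edge keeps its sign. The regression functions, the covariance operators, and $\Gamma_{ij}^y$ itself may all be discontinuous at every $y$.

In a Gaussian model, $S$ is typically the set of other neighbors of $i$ and $j$, and (a) bounds the norms of two regression operators.

A lower bound on the size of the edge cannot replace coherence.

**Proposition 1.** Let $\Omega_Y$ be infinite. Consider centered Gaussian models with two two-dimensional nodes, whose joint covariance eigenvalues lie in $[1/2,1]$. There is $c>0$ such that, for every $n$, every test of "$\Gamma^y_{12}=0$ for all $y$" against "$\|\Gamma^y_{12}\|\ge c$ for all $y$" has worst-case error probabilities that sum to at least one.

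### 3.2. Weighted Covariance Operator and Its Relation With the Graph

For $t>0$, define the weight
$$
w_S(X)=\exp(-t\|X_S\|^2/2).
$$
The next result shows that a weighted covariance approximates a weighted partial covariance. It also bounds the mass retained by the weight.

**Proposition 2.** Suppose Assumptions 1 and 2 hold. Let $S'\subseteq\mathsf V\setminus\{i,j\}$ and $w=w_{S'}(X)$.

(i) If Definition 1(a) holds at $y$ with some $S\subseteq S'$, then
$$
\big\|E(w\,X_i\otimes X_j\mid y)-E(w\,\Gamma^y_{ij}\mid y)\big\|\le \frac{L^2}{t}\,E(w\mid y).
$$

(ii) For every $y$, $\ E(w\mid y)\ge\prod_{l\in S'}\det(I+t\mathfrak V_l^y)^{-1}$.

The bound in (i) can be summed over subjects with unrelated distributions. This is what removes the need for smoothness.

## 4. Estimation

Let $\mathcal A$ be a class of subsets of $\Omega_Y$ that contains the empty set and has VC dimension at most $v$. Intervals, boxes, and half-spaces are examples. Fix an integer $J\ge1$ and $\delta\in(0,1)$. With $C_0$ the absolute constant in fact (F1) of the Appendix, set
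$$
t=\frac{8L^2}{\rho},\qquad \omega=\Delta^{-16L^2s},\qquad K=C_0M^2,\qquad \tau=\frac{16K}{\rho\omega},
$$
$$
\ell=(2s+2)\log p+2v\log(2n+1)+\log\frac{16}{\delta},\qquad N=\left\lceil\frac{1536K\ell}{\rho^2\omega^2}\right\rceil. \tag{1}
$$

### 4.1. Operator-Level Estimation

For a region $B$ containing at least one $Y^k$, define
$$
\widehat{\mathfrak T}_{ij}(B,S)=\frac{\sum_{k:Y^k\in B}w_S(X^k)\,(X_i^k\otimes X_j^k)\,\mathbf 1\{\|X_i^k\|\|X_j^k\|\le\tau\}}{\sum_{k:Y^k\in B}w_S(X^k)} .
$$
The set $S$ in Definition 1 is unknown, so we decide on the edge by
$$
\psi_{ij}(B)=\mathbf 1\Big\{\min_{|S|\le s}\ \max_{|S'|\le s}\|\widehat{\mathfrak T}_{ij}(B,S\cup S')\|>\rho/2\Big\}, \tag{2}
$$
where $S,S'\subseteq\mathsf V\setminus\{i,j\}$. Checking a candidate set against its enlargements is a known device for identically distributed data (Bresler, Mossel, and Sly 2013; Misra, Vuffray, and Lokhov 2020).

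### 4.2. Algorithm

The following steps are carried out for each pair $(i,j)$.

1. Call $A\in\mathcal A$ *certified with label* $e\in\{0,1\}$ if $\psi_{ij}(A\cap A')=e$ whenever $A'\in\mathcal A$ and $A\cap A'$ contains at least $N$ subjects.
2. Choose $J$ certified sets, with their labels, whose union contains as many subjects as possible.
3. Put $(i,j)\in\widehat{\mathsf E}^y$ if $y$ belongs to a chosen set with label 1.

No operator is inverted, and the norms in (2) can be computed from the Gram matrices of the curves. The search is exhaustive. Its cost is polynomial in $n$ and $p$ when $s$ and $J$ are fixed and $\mathcal A$ consists of boxes or half-spaces in a fixed dimension.

## 5. Asymptotic Theory

We first bound the error of the estimator, and then show that the bound has the optimal form. All the bounds hold in finite samples.

### 5.1. Uniform Convergence and Graph Consistency

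**Theorem 1.** Under Assumptions 1 and 2, the following holds with probability at least $1-\delta/4$, simultaneously for all pairs $(i,j)$ and all $A,A'\in\mathcal A$. If $(i,j)$ is regular on $A$, and $A\cap A'$ contains at least $N$ subjects, then $\psi_{ij}(A\cap A')$ equals the label of $A$.

**Theorem 2.** Suppose Assumptions 1 and 2 hold. For each pair $(i,j)$, fix any $J$ members of $\mathcal A$ on which it is regular, and let $\pi_{ij}$ be the $P_Y$-probability that they leave uncovered. With probability at least $1-\delta$, for all pairs,
$$
\operatorname{err}_{ij}\le 5\pi_{ij}+\frac{4J^2N}{n}.
$$

The regions in Theorem 2 are unknown to the estimator and may differ between pairs. The term $\pi_{ij}$ accounts for values of $y$ at which an edge is weak or changes direction. We call a pair *admissible* if the regions can be chosen with $\pi_{ij}=0$.

For fixed $s,L,M,\rho,J$, the error on admissible pairs is $O\{(v\log n+\log p)/n\}$. Consistency therefore allows $\log p=o(n)$. The main theorem of Lee et al. (2023) allows polynomial growth of $p$, and they obtain exponential growth under additional sparsity. Both results rest on Gaussianity and smooth dependence on $y$. On the other hand, their main theorem covers dense graphs and holds at each fixed $y$, so it is not a special case of ours.

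Theorem 2 also covers unobserved subject effects. One appends them to $Y$ and lets the sets in $\mathcal A$ depend only on the observed coordinates.

### 5.2. Lower Bound With Replicated Observations

Suppose now that each subject supplies $r$ independent draws from $P^{Y^k}$. For a class $\mathcal P$ of models, define
$$
R_{n,r}(\mathcal P)=\inf_{\widehat{\mathsf E}}\ \sup_{\mathcal P}\ E\max_{(i,j)\text{ admissible}}\operatorname{err}_{ij},
$$
where an empty maximum is zero. We need $\mathcal A$ to be rich enough.

**Assumption 3.** We have $J\ge2$, and there are disjoint infinite sets $B_0,\ldots,B_u\subseteq\Omega_Y$, $u\ge1$, with the following property. For each $I\subseteq\{1,\ldots,u\}$, some $A$ with $A,A^c\in\mathcal A$ contains $B_a$ for $a\in I$ and is disjoint from every other $B_a$.

For the open and closed half-spaces of $\mathbb R^q$, we have $v=q+1$. Assumption 3 holds with $u=q$, by taking small balls around the vertices of a simplex.

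**Theorem 3.** Suppose Assumption 3 holds and $p\ge s+2$. Let $\mathcal G(m,\lambda)$ be the class of centered Gaussian models in which every $\mathfrak V_i^y$ has rank at most $m$ and norm at most $\lambda$. There are absolute constants $c>0$ and $C_1\ge64$ such that, if $sm\ge144r^4$ and $\lambda\ge C_1r^2\rho$, then
$$
R_{n,r}\{\mathcal G(m,\lambda)\}\ge c\min\left\{1,\ N_*\,\frac{u+\log\lfloor p/(s+2)\rfloor}{n}\right\},
\qquad N_*=\Big(\frac{\lambda}{4r^2\rho}\Big)^{sm/(140r)} .
$$

In the construction, $\Gamma_{ij}^y$ takes a single value wherever the edge is present. The difficulty comes entirely from variation in the nuisance parameters.

### 5.3. Minimax Rate

**Theorem 4.** Let $\mathcal A$ consist of the half-spaces of $\mathbb R^q$ and the empty set. Fix $r$, $L$, and $J\ge2$, and let $n\ge2$ and $p\ge(s+2)^2$. Let $\mathcal P$ be either of the following classes.

(i) All models satisfying Assumptions 1 and 2, where $\max(\Delta_0,M/\rho)\le\Delta\le e^{M/\rho}$.

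(ii) All models satisfying Assumption 1 in which the $a$th eigenvalue of every $\mathfrak V_i^y$ is at most $\lambda_a$. Here $\lambda_a=a^{-\gamma}$ with $\gamma>1$, or $\lambda_a=\exp(-a^\gamma)$ with $\gamma>0$. In this case let $\rho\le\rho_0$ and $\Delta=\prod_a(1+\lambda_a/\rho)$.

Then
$$
c\min\Big\{1,\ \Delta^{cs}\,\frac{q+\log p}{n}\Big\}\ \le\ R_{n,r}(\mathcal P)\ \le\ \Delta^{Cs}\,\frac{q\log n+\log p}{n}.
$$
The positive constants $c,C,\Delta_0,\rho_0$ depend only on $r,L,J,\gamma$. The same bounds hold for the Gaussian members of $\mathcal P$.

The table gives the resulting cost relative to the classification rate.

| Condition on the nodal eigenvalues | Cost $\Delta^{\Theta(s)}$ |
|---|---|
| Sum at most $M$ | $\exp\{\Theta(sM/\rho)\}$ |
| At most $a^{-\gamma}$ | $\exp\{\Theta(s\rho^{-1/\gamma})\}$ |
| At most $\exp(-a^\gamma)$ | $\exp[\Theta\{s\log^{1+1/\gamma}(1/\rho)\}]$ |

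We make two remarks. First, the upper bound uses one observation per subject and no Gaussianity. Gaussianity and a fixed number of replicates can therefore improve this cost only through the constant in its exponent. We do not determine that constant.

Second, the obstruction persists when $r$ grows. Let $\lambda_a=a^{-\gamma}$ and $r\le\rho^{-\alpha}$, where $0<\alpha<1/(4\gamma+2)$. Theorem 3 with $m=\lfloor(C_1r^2\rho)^{-1/\gamma}\rfloor$ and $\lambda=\lambda_m$ gives $\log N_*\ge cs\rho^{-3\alpha}$ for small $\rho$. A number of subjects polynomial in $1/\rho$ thus requires polynomially many scans of each subject.

## Appendix: Proofs

We use five known facts.

**(F1)** A log-concave random vector $Z$ has a log-concave density on its affine hull, and $E\|Z\|^4\le C_0(E\|Z\|^2)^2$ for an absolute $C_0\ge1$ (Borell 1974, 1975).

**(F2)** Integrating some variables out of a log-concave function gives a log-concave function (Prékopa 1973).

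**(F3)** Under a density proportional to a log-concave function times $e^{-t\|z\|^2/2}$, a real $L$-Lipschitz function has variance at most $L^2/t$ (Brascamp and Lieb 1976).

**(F4)** Let $\xi_1,\ldots,\xi_n$ be independent centered elements of a separable Hilbert space, with $\|\xi_k\|\le H$ and $E\|\xi_k\|^2\le K$. Their average has norm greater than $x$ with probability at most $2\exp\{-nx^2/(2K+2Hx)\}$ (Pinelis 1994).

**(F5)** Suppose a class of sets cuts out at most $G$ subsets of any $2n$ points, and let $P_n$ be the empirical measure. With probability at least $1-4Ge^{-x}$, every set in the class satisfies $P(B)-P_n(B)\le\{4xP(B)/n\}^{1/2}$, and hence $P(B)\le2P_n(B)+4x/n$ (Anthony and Shawe-Taylor 1993).

### A.1. Proof of Proposition 2

Fix $y$. Project each $X_l$, $l\in S'$, onto the first $d$ elements of a complete eigenbasis of $\mathfrak V_l^y$, and call the resulting vector $Z_d$. It is symmetric and log-concave, and $Z_d\to X_{S'}$.

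(i) Write $m_i(X_S)$ and $m_j(X_S)$ for the two regression functions. By symmetry, $-m_i(-x)$ is also a version of $m_i(x)$. We may therefore replace $m_i$ and $m_j$ by their odd parts, which remain $L$-Lipschitz. Conditioning on $X_{-(i,j)}$ gives
$$
E(w\,X_i\otimes X_j)-E(w\,\Gamma_{ij}^y)=E(w\,m_i\otimes m_j).
$$
For a unit vector $f$, the function $F(z)=\langle f,m_i(z_S)\rangle$ is odd and $L$-Lipschitz. It has mean zero under the distribution of $Z_d$ reweighted by $e^{-t\|z\|^2/2}$. By (F1) and (F3),
$$
E\{F(Z_d)^2e^{-t\|Z_d\|^2/2}\}\le(L^2/t)\,Ee^{-t\|Z_d\|^2/2}.
$$
Both integrands are bounded and continuous, so $E(w\langle f,m_i\rangle^2)\le(L^2/t)Ew$. The same holds for $m_j$. The Cauchy–Schwarz inequality proves (i).

(ii) The function $h(x)=E\exp(-t\|Z_d-x\|^2/2)$ is even, and is log-concave by (F2). Hence $h(0)\ge h(x)$. Let $\lambda_a$ be the variance of the $a$th coordinate of $Z_d$. Averaging over $x\sim N\{0,\operatorname{diag}(\lambda_a)\}$ and applying Jensen's inequality,
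$$
h(0)\ge\prod_a(1+t\lambda_a)^{-1/2}\,E\exp\Big\{-\sum_a\frac{tZ_{d,a}^2}{2(1+t\lambda_a)}\Big\}\ge\prod_a(1+t\lambda_a)^{-1}.
$$
The last step uses $x/(1+x)\le\log(1+x)$. Let $d\to\infty$. ∎

### A.2. Proof of Theorem 1

Condition on $Y^1,\ldots,Y^n$. By Sauer's lemma, the sets $A\cap A'$ determine at most $(n+1)^{2v}$ sets $I$ of subjects. Fix one with $|I|\ge N$. Fix also a pair $(i,j)$ and a set $S\subseteq\mathsf V\setminus\{i,j\}$ with $|S|\le2s$. There are at most $p^{2s+2}$ choices of $(i,j,S)$.

Write $\widehat{\mathfrak T}_{ij}=\widehat U/\widehat a$, where numerator and denominator are averages over $I$. Let $a$ and $U$ be the averages over $I$ of $E(w_S\mid Y^k)$ and $E(w_SX_i\otimes X_j\mid Y^k)$. Since $1+8L^2x\le(1+x)^{8L^2}$, Proposition 2(ii) gives $a\ge\omega$.

By (F1) and monotone convergence, $E(\|X_i\|^2\|X_j\|^2\mid y)\le K$. Truncation therefore changes $U$ by at most $K/\tau=\rho\omega/16$. Apply (F4) with $H=2\tau$ and $x=\rho\omega/16$ to $\widehat U$, and Hoeffding's inequality to $\widehat a$. We obtain
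$$
\|\widehat U-U\|_{\rm HS}\le\rho a/8,\qquad|\widehat a-a|\le a/4, \tag{3}
$$
except with probability $4\exp\{-|I|\rho^2\omega^2/(1536K)\}\le4e^{-\ell}$. By (1), the bounds (3) hold for all choices at once with probability at least $1-\delta/4$.

Now let $(i,j)$ be regular on $A$, with conditioning set $S_0$, and suppose $S\supseteq S_0$. By Proposition 2(i), $U/a$ is within $\rho/8$ of
$$
\overline\Gamma=\frac{\sum_{k\in I}E(w_S\,\Gamma_{ij}^{Y^k}\mid Y^k)}{\sum_{k\in I}E(w_S\mid Y^k)} .
$$
If the label is 0, then $\overline\Gamma=0$, and (3) gives $\|\widehat{\mathfrak T}_{ij}\|\le\rho/3$. Choosing $S_0$ in the minimum in (2) shows that $\psi_{ij}=0$.

If the label is 1, then $\overline\Gamma$ lies in the convex set of Definition 1. Thus $\|\overline\Gamma\|\ge\rho$, and (3) gives $\|\widehat{\mathfrak T}_{ij}\|\ge3\rho/5$. Choosing $S_0$ in the maximum in (2) shows that $\psi_{ij}=1$. ∎

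### A.3. Proof of Theorem 2

Let $D_{ij}$ be the set left uncovered by the fixed regions of the pair $(i,j)$. In addition to the event of Theorem 1, consider the following three events.

1. $P_Y(B)\le2P_n(B)+4\ell/n$ for every intersection $B$ of two members of $\mathcal A$.
2. $P_Y(D)\le2P_n(D)+4J\ell/n$ for every complement $D$ of a union of $J$ members.
3. $P_n(D_{ij})\le2\pi_{ij}+\ell/n$ for every pair.

Each fails with probability at most $\delta/4$. For the first two this follows from (F5). For the third it follows from $Ee^{nP_n(D_{ij})}\le e^{2n\pi_{ij}}$ and a union bound.

Work on all four events and fix a pair. By Theorem 1, its fixed regions are certified with their true labels. The set $\widehat D$ left uncovered by the algorithm therefore satisfies $P_n(\widehat D)\le P_n(D_{ij})$. Hence
$$
P_Y(\widehat D)\le4\pi_{ij}+6J\ell/n .
$$
Suppose a chosen set and a fixed region have different labels. Their intersection contains fewer than $N$ subjects, since otherwise $\psi_{ij}$ would equal both labels on it. Its probability is thus at most $(2N+4\ell)/n\le3N/n$.

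Every error lies in $D_{ij}$, in $\widehat D$, or in one of at most $J^2$ such intersections. Adding the bounds and using $N\ge6\ell$ completes the proof. ∎

### A.4. Two Nearly Indistinguishable Populations

**Lemma 1.** There is an absolute $\epsilon_0\in(0,1/4]$ with the following property. Let $r\ge1$, $k\ge24r^3$, and $d\ge6rk$ be integers, and let $0<2r^2\theta\le\epsilon_0^2$. There are priors $\Pi_0,\Pi_1$ on centered Gaussian distributions of $(x_1,x_2,z)\in\mathbb R\times\mathbb R\times\mathbb R^d$ such that:

(a) almost surely, $\operatorname{cov}(z)\le I$, and for $c=1,2$, $\operatorname{var}(x_c)\le2$ and $E(x_c\mid z)$ is 1-Lipschitz;

(b) under $\Pi_e$, $\operatorname{cov}(x_1,x_2\mid z)=e\theta$ almost surely;

(c) if $Q_e$ is the distribution of $r$ independent observations from a single draw of $\Pi_e$, then $\operatorname{TV}(Q_0,Q_1)\le(2r^2\theta)^{k/20}$.

The idea is to give $\operatorname{cov}(z)$ random eigenvalue multiplicities and to couple them with the regression coefficients. The coupling cancels the edge in the characteristic function.

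**Proof.** The letter $C$ denotes absolute constants. Put
$$
b=\frac1{2r^2},\qquad\epsilon=(\theta/b)^{1/2},\qquad\sigma_l=(l/r)^2,\quad l=1,\ldots,r .
$$

*Step 1: the Gaussian distributions.* Take integers $n_l\in[k,2k]$, numbers $\kappa_l\in[-b,b]$, and a $d\times d$ orthogonal matrix $O$. Let $g_l\sim N(0,I_{2n_l+2})$, and let $g_l'$ be its first two coordinates. Let $\zeta$ be centered bivariate normal with unit variances and covariance $e\theta$. These vectors are independent. Define
$$
z=O(\sqrt{\sigma_1}g_1^\top,\ldots,\sqrt{\sigma_r}g_r^\top,0)^\top,\qquad
\begin{pmatrix}x_1\\x_2\end{pmatrix}=\zeta+\sum_l\begin{pmatrix}b&\kappa_l\\\kappa_l&b\end{pmatrix}^{1/2}g_l' .
$$
The sum is a linear function of $z$, which proves (b). Each of its two coefficient vectors has squared norm $b\sum_l\sigma_l^{-1}\le2br^2=1$. Also, $\operatorname{var}(x_c)=1+rb\le2$. This proves (a).

*Step 2: the priors.* Let $a_l$ be the Lagrange weights for which $\sum_la_lP(\sigma_l)=P(0)$ for all polynomials $P$ of degree less than $r$. Explicitly,
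$$
a_l=\prod_{j\ne l}\frac{j^2}{j^2-l^2},\qquad|a_l|=\frac{2(r!)^2}{(r-l)!\,(r+l)!}\le2 .
$$
Set $\mu=\epsilon k$, $h_l=\theta a_l/\mu$, and $T=k/\sqrt\epsilon$. Independently over $l$, draw $\nu_l\sim\text{Poisson}(\mu)$. If $\nu_l\le k$, draw $G_l$ from the gamma distribution with shape $2k-e\nu_l$ and unit scale. Put
$$
n_l=2k-\nu_l,\qquad\kappa_l=h_lG_l .
$$
Let $\mathcal E$ be the event that $\nu_l\le k$ and $G_l\le T$ for all $l$. On $\mathcal E$,
$$
|\kappa_l|\le|h_l|T\le2b\sqrt\epsilon\le b .
$$
The prior $\Pi_e$ conditions on $\mathcal E$ and draws $O$ independently from Haar measure.

*Step 3: the characteristic function.* Stack the replicates as $\mathbf x_1,\mathbf x_2\in\mathbb R^r$ and $Z\in\mathbb R^{r\times d}$, and let $W=ZZ^\top$. Since $O$ is Haar distributed, the distribution of $Z$ given $(\mathbf x_1,\mathbf x_2,W)$ depends only on $W$ and is the same under both priors. It suffices to compare the distributions of $\mathbf u=(\mathbf x_1,\mathbf x_2,W/2)$. With the Frobenius norm on symmetric matrices, $\mathbf u$ lies in a Euclidean space of dimension at most $3r^2$.

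Let $\iota=\sqrt{-1}$. For $\xi=(\xi_1,\xi_2)\in\mathbb R^{2r}$ and a real symmetric $r\times r$ matrix $\Xi$, put
$$
R_l=(I+\iota\sigma_l\Xi)^{-1},\qquad d_l=\det(I+\iota\sigma_l\Xi),\qquad q_l=\xi_1^\top R_l\xi_2,\qquad D=|d_r| .
$$
Then $\|R_l\|\le1$, $\operatorname{Re}R_l\ge0$, $1\le|d_l|\le D$, and $D^2\ge1+\|\Xi\|_{\rm F}^2$. For fixed parameters, Gaussian integration gives
$$
E\exp\{\iota\xi_1^\top\mathbf x_1+\iota\xi_2^\top\mathbf x_2-\iota\operatorname{tr}(\Xi W)/2\}
=F\exp(-e\theta\xi_1^\top\xi_2)\prod_ld_l^{-n_l}\exp(-\kappa_lq_l), \tag{4}
$$
where
$$
F=\exp(-\|\xi\|^2/2)\prod_ld_l^{-1}\exp\{-b(\xi_1^\top R_l\xi_1+\xi_2^\top R_l\xi_2)/2\},\qquad|F|\le1 .
$$
Since $|\kappa_l|\le b$ and $\theta\le1/2$, the modulus of (4) is at most
$$
\exp(-\|\xi\|^2/4)\,D^{-k}. \tag{5}
$$
Let $\overline Q_e$ be the subprobability distribution of $\mathbf u$ on $\mathcal E$, before normalization. Its transform is
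$$
\phi_e=F\exp(-e\theta\xi_1^\top\xi_2)\prod_lf_{e,l},\qquad
f_{e,l}=E\big\{d_l^{\nu_l-2k}\exp(-h_lq_lG_l);\ \nu_l\le k,\ G_l\le T\big\}.
$$

*Step 4: exact cancellation.* Consider the region where $D\le\epsilon^{-1/2}$ and $\|\xi\|^2\le T$. There, $|h_lq_l|\le b\sqrt\epsilon\le1/(2r)$. Define
$$
f^*_{e,l}=\sum_{j\ge0}P(\nu_l=j)\,d_l^{j-2k}(1+h_lq_l)^{ej-2k}
=\frac{\exp\{\mu(d_l-1)+e\theta a_ld_lq_l\}}{\{d_l(1+h_lq_l)\}^{2k}} .
$$
The adjugate of $I+\iota\sigma\Xi$ is a polynomial in $\sigma$ of degree less than $r$, and equals $I$ at $\sigma=0$. Hence $\sum_la_ld_lR_l=I$, so $\sum_la_ld_lq_l=\xi_1^\top\xi_2$. Therefore
$$
\exp(-\theta\xi_1^\top\xi_2)\prod_lf^*_{1,l}=\prod_lf^*_{0,l}. \tag{6}
$$

*Step 5: truncation errors.* We remain in the same region. By the gamma Laplace transform, $f_{e,l}$ is obtained from $f^*_{e,l}$ by dropping the terms with $j>k$ and truncating $G_l$. Using $j!\ge(j/3)^j$, the dropped terms have total modulus at most
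$$
4^k\sum_{j>k}\frac{(1.5k\sqrt\epsilon)^j}{j!}\le(C\sqrt\epsilon)^k .
$$
For each $j\le k$, the gamma truncation contributes at most
$$
E\{\exp(G_l/2);\,G_l>T\mid\nu_l=j\}\le4^{2k}\exp(-T/4)\le(C\sqrt\epsilon)^k .
$$
Thus $|f_{e,l}-f_{e,l}^*|\le(C\sqrt\epsilon)^k\le1$ when $\epsilon_0$ is small. Moreover,
$$
|f_{e,l}|\le\{1-1/(2r)\}^{-2k}\le4^{k/r},\qquad|f^*_{e,l}|\le2\cdot4^{k/r}.
$$
Telescoping the products, and using $r\le k$, gives
$$
\Big|\prod_lf_{e,l}-\prod_lf_{e,l}^*\Big|\le(C\sqrt\epsilon)^k. \tag{7}
$$
Since $\theta|\xi_1^\top\xi_2|\le k$, equations (6) and (7) imply that
$$
|\phi_0-\phi_1|\le\eta:=(C\sqrt\epsilon)^k .
$$
Outside the region, the same bound follows from (5). At the origin, (7) shows that each $\overline Q_e$ has mass at least $1-\eta$.

*Step 6: total variation.* The geometric mean of the last bound and the bound from (5) is
$$
|\phi_0-\phi_1|\le\sqrt{2\eta}\,\exp(-\|\xi\|^2/8)\,(1+\|\Xi\|_{\rm F}^2)^{-k/4}.
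$$
Because $k/4\ge r(r+1)/2$, the last factor is at most $\prod_a(1+\Xi_a^2)^{-1}$ in orthonormal coordinates $\Xi_a$. By Fourier inversion, $\overline Q_0-\overline Q_1$ has a density bounded in absolute value by $\sqrt{2\eta}$.

Next, $\|\mathbf u\|\le1+\|\mathbf x_1\|^2+\|\mathbf x_2\|^2+\operatorname{tr}W$. A squared standard normal variable has $L^k$ norm at most $2k$. So, for fixed parameters, $\|\mathbf u\|$ has $L^k$ norm at most $1+2k(4r+6r^2k)\le k^3$. Each $\overline Q_e$ therefore has mass at most $\epsilon^k$ outside the ball of radius $k^3/\epsilon$. It follows that
$$
\|\overline Q_0-\overline Q_1\|_1\le\sqrt{2\eta}\,(2k^3/\epsilon)^{3r^2}+2\epsilon^k\le(C\epsilon^{1/8})^k,
$$
where we used $3r^2\le k/8$ and $r^2\le k^{2/3}$. Normalizing adds at most $2\eta$. For a small absolute $\epsilon_0$, the total is at most $\epsilon^{k/10}=(2r^2\theta)^{k/20}$. ∎

### A.5. Proof of Theorem 3

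Take $C_1=4/\epsilon_0^2$. Apply Lemma 1 with $d=sm$, $k=\lfloor sm/(6r)\rfloor\ge sm/(7r)$, and $\theta=2\rho/\lambda$. Multiply all variables by $\sqrt{\lambda/2}$. Place $x_1$ and $x_2$ in two nodes, and split $z$ equally among $s$ further nodes.

This gives a block of $s+2$ nodes that obeys the rank and norm bounds. Its first two nodes, which we call the target pair, have 1-Lipschitz regressions and partial covariance $e\rho$. Since $\operatorname{TV}(Q_0,Q_1)\le\beta:=1/N_*\le1/2$, there are probability measures $Q,Q_0',Q_1'$ such that
$$
Q_e=(1-\beta)Q+\beta Q_e'. \tag{8}
$$

Use $p'$ independent blocks and set all remaining nodes to zero. Choose $H$ points in each of $B_0,\ldots,B_{u'}$, where $H$ is odd and $u'\le u$. Let $P_Y$ spread mass $\pi$ uniformly over the points of each $B_a$, $a\ge1$, and the remaining mass uniformly over those of $B_0$.

For each $a\ge1$ and each block $g$, draw an independent fair bit $e_{ag}$, and put $e_{0g}=0$. At each chosen point of $B_a$, draw the distribution of block $g$ independently from $\Pi_{e_{ag}}$. Assumption 3 supplies a set $A_g$ that picks out the $B_a$ with $e_{ag}=1$. At all other points, give block $g$ a fixed distribution of type 1 on $A_g$ and of type 0 on $A_g^c$. Every model so obtained lies in $\mathcal G(m,\lambda)$, and its target pairs are admissible.

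The $Y^k$ are distinct with probability at least $1-n^2/H$. In that case, given the bits and the $Y^k$, the data are independent over subjects and blocks, with distributions $Q_{e_{ag}}$. Letting $H\to\infty$, we may assume this independence.

Reveal which component of (8) generated each subject's data in each block. Call $e_{ag}$ *hidden* if block $g$ came from $Q$ for every subject in $B_a$. A hidden bit is still fair given everything observed. Decode each bit by a majority vote of $\widehat{\mathsf E}^y$ over the $H$ points. A wrongly decoded bit contributes at least $\pi/2$ to the error of its target pair.

First take $u'=u$, $p'=1$, and $\pi=\min\{1/u,1/(2n\beta)\}$. Each bit is hidden with probability $(1-\pi\beta)^n\ge1/2$. The expected error is at least $u\pi/8$.

Second, if $p'=\lfloor p/(s+2)\rfloor\ge2$, take $u'=1$ and $\pi=\min\{1,\log p'/(4n\beta)\}$. With probability at least $1/2$, at most $2n\pi$ subjects lie in $B_1$. Given such values of the $Y^k$, the bits are hidden independently, each with probability at least $\exp(-4n\pi\beta)\ge1/p'$. Some bit is then hidden with probability at least $1/2$. The expected maximal error is at least $\pi/16$.

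The larger of these two bounds proves the theorem. ∎

### A.6. Proof of Theorem 4

In case (ii), put $M=\sum_a\lambda_a$. Comparing sums with integrals gives $\log\Delta\asymp\rho^{-1/\gamma}$ and $\log\Delta\asymp\log^{1+1/\gamma}(1/\rho)$ for the two sequences. In every case we may thus assume $\Delta\ge\max(2,M/\rho)$.

For the upper bound, apply Theorem 2 to the first replicate with $\delta=1/n$. The risk is at most $(4J^2N+1)/n$, and (1) gives the claim.

For the lower bound, it suffices by Theorem 3 to find $\mathcal G(m,\lambda)\subseteq\mathcal P$ with $\log N_*\ge cs\log\Delta$.

- In case (i), take $\lambda=C_1r^2\rho$ and $m=\lfloor\log\Delta/(C_1r^2)\rfloor$. Then $m\lambda\le\rho\log\Delta\le M$ and $(1+\lambda/\rho)^m\le\Delta$.
- For $\lambda_a=a^{-\gamma}$, take $m=\lfloor(C_1r^2\rho)^{-1/\gamma}\rfloor$ and $\lambda=\lambda_m$.
- For $\lambda_a=\exp(-a^\gamma)$, take $m=\lfloor\{\log(1/\rho)/2\}^{1/\gamma}\rfloor$ and $\lambda=\lambda_m\ge\sqrt\rho$.

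Each choice has $m\log\{\lambda/(4r^2\rho)\}\ge c\log\Delta$, and meets the conditions of Theorem 3, when $\Delta_0$ is large or $\rho_0$ is small. Finally, $u=q$ and $\log\lfloor p/(s+2)\rfloor\ge c\log p$. ∎

### A.7. Proof of Proposition 1

Identify $\mathbb R^4$ with the quaternions, and the two nodes with $\operatorname{span}(1,\mathbf i)$ and $\operatorname{span}(\mathbf j,\mathbf k)$. Let $\mathcal J$ be left multiplication by $(\mathbf i+\mathbf j)/\sqrt2$. For a unit vector $a$, let $P_a$ be the orthogonal projection onto $\operatorname{span}(a,\mathcal Ja)$. It commutes with $\mathcal J$.

Left multiplication by $\mathbf i$ preserves the two nodes, while left multiplication by $\mathbf j$ exchanges them. If $P_a$ were block diagonal, it would therefore commute with both. Its range would be a two-dimensional left ideal of the quaternions, which is impossible. By compactness, the off-diagonal block of $(I+P_a)^{-1}=I-P_a/2$ has norm at least some $c>0$ for every $a$.

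If $a$ is uniform on the sphere and $x\neq0$, then $\|P_ax\|^2/\|x\|^2$ is uniform on $[0,1]$. Averaging the densities gives
$$
E_a\,N\{0,(I+P_a)^{-1}\}=\int_0^1N\{0,(1+\beta)^{-1}I\}\,\frac{2\,d\beta}{(1+\beta)^2}.
$$
Every component on the right has independent nodes. Let $Y$ be uniform on $H$ points, and draw the $P^y$ independently from one of these two priors. The two resulting distributions of the data differ by at most $n^2/H$ in total variation. Let $H\to\infty$. ∎
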